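# Connectedness of τ_C-B-Suns: Dimension, Distortion and Asymmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

Every infinite-dimensional real Banach space is shown to have an equivalent norm for which some sun is the union of two closed convex sets at positive distance. Thus Koshcheev's theorem on the connectedness of suns characterizes the finite-dimensional spaces. For equivalent norms on an infinite-dimensional Hilbert space the exact threshold is found: all suns are path-connected when the distortion is less than 3, and a disconnected sun occurs at distortion 3. For nonsymmetric gauges, disconnected suns occur in every finite dimension $n\ge3$. If such a sun consists of two closed convex sets, the asymmetry of the gauge is at least $(n+3)/(n-1)$, and this bound is attained for odd $n$. The disconnected suns constructed here are not strict suns.

**Keywords:** Minkowski function; τ_C-B-sun; connectedness; renorming; Kolmogorov condition.

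**Mathematics Subject Classification:** 41A65, 46B03, 52A20

## 1 Introduction

Throughout, $X$ is a real Banach space and $C\subseteq X$ is a bounded closed convex set with $0\in\operatorname{int}C$. We write $p_C$ for the Minkowski function of $C$. For a nonempty $G\subseteq X$ and $x\in X$, put

$$\tau_C(x;G)=\inf_{g\in G}p_C(g-x),\qquad \mathrm P_G^C(x)=\{g\in G:\ p_C(g-x)=\tau_C(x;G)\}.$$

Following Luo, Li and Yao [9], we call $G$ a $\tau_C$-B-sun if every $x$ has a best approximation $g_0\in \mathrm P_G^C(x)$ which remains best along the whole ray from $g_0$ through $x$. When $C=-C$, these sets are the suns of the equivalent norm $p_C$; see [2, 3].

By [9, Theorem 4.1], all $\tau_C$-B-suns are convex exactly when $C$ is smooth. It is natural to ask what is left of convexity for nonsmooth $C$, and first of all whether connectedness is left.

For norms this question has a long history. Koshcheev proved that suns are connected in finite-dimensional spaces [6] and in uniformly non-square Banach spaces, and that compact suns are always connected [7]. Brown [4] obtained path-connectedness in finite dimensions, and Alimov [1] obtained it in $c_0$. On the other hand, Koshcheev [8] constructed an infinite-dimensional Banach space containing a disconnected sun. To our knowledge, it has not been determined which Banach spaces carry such a norm, or whether a reflexive space can.

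The first aim of this paper is to answer this question. We prove that *every* infinite-dimensional Banach space has an equivalent norm with a disconnected sun (Theorem 3.1). In $\ell_1$ and $L_1[0,1]$ the usual norm already has one.

The second aim is to measure how anisotropic $C$ must be for this to happen. We use the distortion $\nu/\mu$ and the asymmetry $s(C)$, where

$$\mu=\inf_{\|x\|=1}p_C(x),\qquad \nu=\sup_{\|x\|=1}p_C(x),\qquad s(C)=\sup_{u\in C}p_C(-u).$$

For symmetric $C$ in a Hilbert space, Koshcheev's theorem on uniformly non-square spaces gives connectedness when $\nu/\mu<\sqrt2$. We prove path-connectedness when $\nu/\mu<3$, and show that 3 is best possible in infinite dimensions (Theorem 4.2 and Corollary 4.3).

For nonsymmetric $C$, both the finite-dimensional theorem and the theorem on compact suns fail: two opposite edges of a tetrahedron $C$ form a $\tau_C$-B-sun. In high dimensions an arbitrarily small asymmetry suffices for disconnectedness. For unions of two closed convex sets, we find the exact asymmetry needed in every odd dimension $n\ge 3$ (Theorems 5.1 and 5.2).

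## 2 Preliminaries

Let $C^\circ=\{x^*\in X^*: x^*(u)\le1,\ \forall u\in C\}$. This set is weakly* compact, and $p_C(x)=\max_{x^*\in C^\circ}x^*(x)$. From $\mu\|x\|\le p_C(x)\le\nu\|x\|$ we get

$$\|u\|\le 1/\mu\quad(u\in C),\qquad \|x^*\|\le\nu\quad(x^*\in C^\circ).\tag{2.1}$$

**Definition 2.1.** An element $g_0\in\mathrm P_G^C(x)$ is a *solar best approximation* to $x$ if $g_0\in\mathrm P_G^C(x_\lambda)$ for all $\lambda>0$, where $x_\lambda=g_0+\lambda(x-g_0)$. The set $G$ is

**(a)** a *$\tau_C$-B-sun* if every $x\in X$ has a solar best approximation;

**(b)** a *$\tau_C$-sun* if every best approximation to every $x\in X$ is solar.

A $\tau_C$-B-sun is closed, and neither notion changes when $C$ is multiplied by a positive number. Sets with both properties are also called strict suns.

We need the necessity part of the $\tau_C$-Kolmogorov condition [9, Theorem 3.2], and include its short proof.

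**Proposition 2.1.** *Let $g_0$ be a solar best approximation to $x$. For each $g\in G$ there is $x^*\in C^\circ$ such that*

$$x^*(g_0-x)=p_C(g_0-x)\le x^*(g-x).$$

*Proof.* Choose $x_\lambda^*\in C^\circ$ with $x_\lambda^*(g-x_\lambda)=p_C(g-x_\lambda)\ge\lambda p_C(g_0-x)$. Then

$$x_\lambda^*(g-g_0)\ge\lambda\big(p_C(g_0-x)-x_\lambda^*(g_0-x)\big)\ge0 .$$

The left side is bounded. Hence any weak* cluster point of $x^*_\lambda$ as $\lambda\to\infty$ is as required. □

The next proposition collects the Josefson–Nissenzweig theorem and Rosenthal's theorem; see [5, Chapters XI and XII].

**Proposition 2.2.** **(i)** *If $\dim X=\infty$, then $X^*$ contains a weak\*-null sequence of norm-one functionals.*

**(ii)** *Every bounded sequence in a Banach space has a subsequence which is weakly Cauchy or equivalent to the unit vector basis of $\ell_1$.*

## 3 Construction of disconnected τ_C-B-suns

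The nonconvex $\tau_C$-B-sun in [9, Theorem 4.1] is a union of two half-spaces whose functionals attain their maximum on $C$ at a common point. Two such half-spaces always meet. We replace each half-space by an intersection of half-spaces, and ask each functional of one family to have a common point of this kind with the whole of the other family.

**Proposition 3.1.** *Let $I_1,I_2$ be disjoint nonempty index sets. For $n\in I_1\cup I_2$, let $x_n^*\in C^\circ$, $u_n\in C$ and $c_n\in\mathbb R$. Put*

$$h_i(x)=\sup_{n\in I_i}\big(c_n-x_n^*(x)\big),\qquad G_i=\{x\in X: h_i(x)\le0\},\qquad i=1,2.$$

*Suppose that*

**(a)** *both suprema are attained for every $x\in X$;*

**(b)** *$h_1+h_2\ge2$ on $X$;*

**(c)** *$x_n^*(u_m)=1$ whenever $n=m$, and whenever $n$ and $m$ belong to different sets $I_i$.*

*Then $G_1,G_2$ are nonempty closed convex sets at positive distance, and $G=G_1\cup G_2$ is a $\tau_C$-B-sun.*

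*Proof.* For $g\in G_i$ and $n\in I_i$ we have $p_C(g-x)\ge x_n^*(g-x)\ge c_n-x_n^*(x)$. Hence

$$\tau_C(x;G_i)\ge h_i(x),\quad\forall x\in X.\tag{3.1}$$

By (c),

$$h_i(x+tu_m)=h_i(x)-t,\quad\forall t\in\mathbb R,\ m\notin I_i.\tag{3.2}$$

Thus the closed convex sets $G_i$ are nonempty. By (b) and (3.1), $\tau_C(x;G_2)\ge2$ for $x\in G_1$, so they are at positive distance.

Let $x\notin G$. By symmetry we may assume that $0<r:=h_1(x)\le h_2(x)$. Choose $m\in I_2$ at which the supremum defining $h_2(x)$ is attained, and set $g_0=x+ru_m$. Then $g_0\in G_1$ by (3.2). For $\lambda>0$ we have $x_\lambda=x+(1-\lambda)ru_m$, and therefore

$$h_1(x_\lambda)=\lambda r,\qquad h_2(x_\lambda)\ge c_m-x_m^*(x_\lambda)=h_2(x)-(1-\lambda)r\ge\lambda r.$$

Now (3.1) gives $\tau_C(x_\lambda;G)\ge\lambda r\ge p_C(g_0-x_\lambda)$. So $g_0$ is a solar best approximation to $x$. □

For symmetric $C$ we use infinite index sets, and the difficulty is to secure (a) at every point. In the next two examples this is done by letting $c_n$ converge more slowly than the coordinates of any element of the space can.

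**Example 3.1.** Let $X$ be an infinite-dimensional Hilbert space, identified with its dual, and let $(e_n)_{n\ge0}$ be orthonormal. Let $I_1$ and $I_2$ be the odd and the even positive integers. Put

$$x_n^*=(-1)^ne_0+\sqrt2\,e_n,\qquad u_n=(-1)^{n+1}e_0+\sqrt2\,e_n,\qquad c_n=1+n^{-1/2},$$

$$C=\{x\in X:\ \|x\|\le\sqrt3,\ |x_n^*(x)|\le1\ \ \forall n\ge1\}.$$

We have $x_n^*(u_m)=(-1)^{n+m+1}+2\delta_{nm}\in\{-1,1\}$ and $\|u_m\|=\sqrt3$. So $u_m\in C$ and (c) holds. Moreover,

$$h_i(x)=1-(-1)^i\langle e_0,x\rangle+\sup_{n\in I_i}\big(n^{-1/2}-\sqrt2\langle e_n,x\rangle\big).$$

The terms under the supremum tend to $0$. Some of them are positive, by Bessel's inequality and the divergence of $\sum_{n\in I_i}1/n$. Hence the supremum is positive and attained, which gives (a) and (b).

Thus $C$ is symmetric and admits a disconnected $\tau_C$-B-sun. Since $\|x_n^*\|=\sqrt3$, we have $\mu\ge1/\sqrt3$ and $\nu\le\sqrt3$. So $\nu/\mu\le3$.

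**Example 3.2.** Let $C$ be the unit ball of an infinite-dimensional $L_1$-space, for instance $\ell_1$ or $L_1[0,1]$. Take disjoint sets $E_n$, $n\ge1$, of finite positive measure $|E_n|$, and write $z_n(x)=\int_{E_n}x$. With $I_1,I_2$ as before, put

$$\varphi=\sum_{k\ge1}(-1)^kz_k,\qquad x_n^*=2z_n-(-1)^n\varphi,\qquad u_n=\frac{\mathbf 1_{E_n}}{|E_n|},\qquad c_n=1+\frac1n .$$

Every $z_k$ enters $x_n^*$ with coefficient $\pm1$. The coefficient is $+1$ if $k=n$ or $k-n$ is odd. So $x_n^*\in C^\circ$ and (c) holds. Also

$$h_i(x)=1+(-1)^i\varphi(x)+\sup_{n\in I_i}\big(1/n-2z_n(x)\big).$$

Since $\sum|z_n(x)|<\infty$, this supremum is positive and attained. Hence the space has a disconnected sun in its usual norm.

In a general space, such as $c_0$, coordinates may tend to zero arbitrarily slowly. The following proposition provides a substitute.

**Proposition 3.2.** *Let $\dim X=\infty$. There are disjoint nonempty finite sets $A_0,A_1,\dots$ and bounded families $(e_n)\subseteq X$ and $(f_n)\subseteq X^*$, indexed by $\bigcup_kA_k$, such that*

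**(i)** *$f_n(e_m)=\delta_{nm}$;*

**(ii)** *$\max_{n\in A_k}|f_n(x)|\to0$ as $k\to\infty$, for each $x\in X$;*

**(iii)** *for each $k$, some convex combination of $\{f_n:n\in A_k\}$ has norm at most $4^{-k}$.*

*Proof.* By Proposition 2.2, there is a normalized weak*-null sequence $(y_n^*)$ which is either weakly Cauchy or equivalent to the unit vector basis of $\ell_1$.

*Case 1: $(y_n^*)$ is weakly Cauchy.* It is not norm Cauchy, since its only possible limit is $0$. Taking suitable differences and normalizing, we obtain a normalized weakly null sequence $(z_n^*)$ in $X^*$.

Suppose that biorthogonal pairs $(e_j,f_j)$, $j<k$, have been chosen. Let $F$ be the span of these $f_j$, and let $Y$ be their common kernel. For $f\in F$ we have

$$\liminf_n\|z_n^*-f\|\ge\max\{\|f\|,1-\|f\|\}\ge1/2.$$

As $\dim F<\infty$, it follows that $\|z_n^*|_Y\|=\operatorname{dist}(z_n^*,F)>1/3$ for large $n$. Choose such an $n=n_k>n_{k-1}$ so large that

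$$f_k:=z_{n_k}^*-\sum_{j<k}z_{n_k}^*(e_j)f_j$$

satisfies $\|f_k-z_{n_k}^*\|<1/k$. Then $f_k(e_j)=0$ for $j<k$, and there is $e_k\in Y$ with $\|e_k\|\le3$ and $f_k(e_k)=1$.

The resulting sequence $(f_k)$ is weakly null. By Mazur's theorem we can select successive finite blocks of indices satisfying (iii).

*Case 2: $(y_n^*)$ is equivalent to the basis of $\ell_1$.* Define $T:X\to c_0$ by $Tx=(y_n^*(x))$. Its adjoint is bounded below, so $T$ is onto. Bounded families of vectors lift through $T$ to bounded families, and functionals pull back by $T^*$. It therefore suffices to construct the system in $c_0$, with $4^{-k}$ replaced by $4^{-k}/\|T\|$.

Take disjoint finite sets $S_k\subseteq\mathbb N$, and identify $S_k$ with $\{-1,1\}^{N_k}$. For each of the $N_k$ coordinate functions $r$ on $S_k$, let $e\in c_0$ be $r$ extended by zero, and let

$$f(x)=2^{-N_k}\sum_{t\in S_k}r(t)x(t).$$

These $N_k$ pairs form the block $A_k$. All the vectors and functionals have norm one, and (i) and (ii) hold. By orthogonality of the coordinate functions and the Cauchy–Schwarz inequality, the average of the functionals of the block has norm at most $N_k^{-1/2}$. It remains to take $N_k$ large. □

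The main result of this section is the following.

**Theorem 3.1.** *Every infinite-dimensional Banach space contains a symmetric $C$ and two nonempty closed convex sets at positive distance whose union is a $\tau_C$-B-sun.*

*Proof.* Take the system of Proposition 3.2. Keep one pair from the block $A_0$ and call it $(e_0,f_0)$. Let $I_1$ be the union of the $A_k$ with $k$ odd, and let $I_2$ be the union of the $A_k$ with $k\ge2$ even. For $n\in A_k\subseteq I_i$, put

$$x_n^*=(-1)^if_0+2f_n,\qquad u_n=(-1)^{i+1}e_0+e_n,\qquad c_n=1+2^{-k}.$$

For $n\in I_i$ and $m\in I_j$ we get $x_n^*(u_m)=(-1)^{i+j+1}+2\delta_{nm}\in\{-1,1\}$. Let $R=\sup_n\|u_n\|$ and

$$C=\{x\in X:\ \|x\|\le R,\ |x_n^*(x)|\le1\ \ \forall n\in I_1\cup I_2\}.$$

This is the unit ball of an equivalent norm, because $(x_n^*)$ is bounded. We have $x_n^*\in C^\circ$ and $u_n\in C$, and condition (c) of Proposition 3.1 holds. Furthermore,

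$$h_i(x)=1-(-1)^if_0(x)+\sup_{A_k\subseteq I_i}\ \max_{n\in A_k}\big(2^{-k}-2f_n(x)\big).$$

The inner maximum tends to $0$ as $k\to\infty$, by (ii). By (iii) it is at least $2^{-k}-2\cdot4^{-k}\|x\|$, which is positive for large $k$. Hence the supremum is positive and attained. So (a) and (b) hold, and Proposition 3.1 applies. □

**Remark 3.1.** The sets of Proposition 3.1 are not $\tau_C$-suns. Indeed, by (3.1) and (3.2), a point $x\in G_2$ has a best approximation from $G_1$. This is a local best approximation from $G$ but not a global one, which cannot happen for a $\tau_C$-sun by [9, Proposition 3.3].

## 4 Distortion and path-connectedness of τ_C-B-suns

Following the method of Koshcheev [6] and Brown [4], we repeatedly replace midpoints by solar best approximations. We then isolate the finite configuration that can prevent this process from converging.

Let $G$ be a $\tau_C$-B-sun and let $a,b\in G$. Define $\gamma$ on the dyadic rationals of $[0,1]$ as follows. Put $\gamma(0)=a$ and $\gamma(1)=b$. At the midpoint of a dyadic interval $J=[t,t']$, let the value of $\gamma$ be a solar best approximation to $(\gamma(t)+\gamma(t'))/2$. Write

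$$v_J=\tfrac12\big(\gamma(t')-\gamma(t)\big).$$

**Proposition 4.1.** **(i)** *If $J'$ is a half of $J$, there exist $w\in X$, $f\in X^*$ and $r\ge0$ such that*

$$v_{J'}=\tfrac12(v_J+w),\quad \mu\|w\|\le r\le\nu\|v_J\|,\quad \|f\|\le\nu,\quad f(w)=r,\quad f(v_J)\le-r.\tag{4.1}$$

**(ii)** *Suppose there are $N\in\mathbb N$ and $q\in(0,1)$ such that $\|v_{J'}\|\le q\|v_J\|$ whenever $J'\subseteq J$ and $|J'|=2^{-N}|J|$. Then $\gamma$ extends to a Hölder continuous path in $G$.*

*Proof.* **(i)** Let $x$ be the midpoint associated with $J$, let $g_0$ be the chosen solar best approximation, and let $r=p_C(g_0-x)$. Since $x\pm v_J\in G$, we have $r\le\nu\|v_J\|$. Proposition 2.1 gives $x_\pm^*\in C^\circ$ with

$$x_\pm^*(g_0-x)=r\le x_\pm^*(\pm v_J).$$

For the left half take $w=g_0-x$ and $f=x_-^*$. For the right half take $w=x-g_0$ and $f=-x_+^*$.

**(ii)** By (i), one bisection multiplies $\|v_J\|$ by at most $\nu/\mu$. Hence $\|v_J\|\le L|J|^\alpha$ for all dyadic $J$, with $\alpha=-N^{-1}\log_2q>0$ and some constant $L$. Every interval with dyadic ends is a union of non-overlapping dyadic intervals, at most two of each length. So $\gamma$ is Hölder continuous. It extends to $[0,1]$ because $G$ is complete. □

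**Definition 4.1.** An *$(N,\varepsilon)$-chain* in $X$ consists of vectors $w_1,\dots,w_N$ and functionals $f_1,\dots,f_N$, all of norm at most one, such that

$$f_k(w_k)\ge1-\varepsilon\quad(1\le k\le N),\qquad f_k(w_j)\le-1+\varepsilon\quad(1\le j<k\le N).$$

**Theorem 4.1.** *For every $N\in\mathbb N$ and $\varepsilon\in(0,1)$ there is $\eta>0$ with the following property. If $X$ has no $(N,\varepsilon)$-chain and $\nu/\mu\le1+\eta$, then every $\tau_C$-B-sun of $X$ is path-connected. Here $C$ need not be symmetric.*

*Proof.* Rescale $C$ so that $\mu=1$. We show that, for small $\eta$, Proposition 4.1(ii) applies with $q=1-\eta$. Below, $o(1)$ denotes a quantity bounded in modulus by a function of $N$ and $\eta$ which tends to zero with $\eta$.

Suppose that the required inequality fails along successive halves $J_0\supseteq\dots\supseteq J_N$. Write $v_k=v_{J_k}$, and let $w_k,f_k,r_k$ be given by (4.1) for the step from $J_{k-1}$ to $J_k$. After a dilation,

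$$\|v_0\|=1,\qquad \|v_N\|>1-\eta.$$

By (4.1), all $v_k$ and $w_k$ have norm at most $(1+\eta)^N$. Also

$$v_k=2^{-k}v_0+\sum_{j=1}^k2^{\,j-k-1}w_j,\tag{4.2}$$

which is a convex combination with all weights at least $2^{-N}$.

Taking $k=N$ in (4.2) shows that $\|w_j\|=1+o(1)$ for every $j$. Hence $r_k=1+o(1)$, and

$$f_k(w_k)=1+o(1),\qquad f_k(v_{k-1})\le-1+o(1).$$

Since $\|f_k\|\le1+\eta$, the functional $f_k$ is at least $-1-o(1)$ on each of $v_0,w_1,\dots,w_{k-1}$. So (4.2) forces $f_k(w_j)=-1+o(1)$ for all $j<k$. For small $\eta$, normalizing the $w_k$ and $f_k$ yields an $(N,\varepsilon)$-chain, a contradiction. □

The vectors of an $(N,\frac12)$-chain are at mutual distances at least $1$. By volume comparison, $N\le3^n$ in dimension $n$. For a given $C$, the norm $\|x\|=\max\{p_C(x),p_C(-x)\}$ satisfies $\nu/\mu\le s(C)$. We obtain the following extension of the results of [4, 6].

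**Corollary 4.1.** *For each $n$ there is $\eta_n>0$ such that every $\tau_C$-B-sun is path-connected whenever $\dim X=n$ and $s(C)\le1+\eta_n$.*

Together with Theorem 3.1, this gives a characterization of finite dimension.

**Corollary 4.2.** *For a Banach space $X$, the following statements are equivalent.*

**(i)** *$\dim X<\infty$.*

**(ii)** *For each symmetric $C$, every $\tau_C$-B-sun is path-connected.*

**(iii)** *For each symmetric $C$, every $\tau_C$-B-sun is connected.*

We now turn to Hilbert spaces.

**Theorem 4.2.** *Let $X$ be a Hilbert space. Every $\tau_C$-B-sun of $X$ is path-connected in each of the following cases:*

**(i)** *$C$ is symmetric and $\nu/\mu<3$;*

**(ii)** *$C$ is arbitrary and $\nu/\mu<2$.*

*Proof.* **(i)** Put $R=1/\mu$, and choose $\varepsilon\in(0,1)$ such that

$$\delta:=\tfrac14\big(9(1-\varepsilon)^2\nu^{-2}-R^2\big)>0.$$

By Theorem 4.1, applied to the Banach space $(X,p_C)$, it suffices to bound the length $N$ of an $(N,\varepsilon)$-chain in that space. By (2.1), such a chain satisfies $\|w_k\|\le R$ and $\|f_k\|\le\nu$ in the Hilbert norm.

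Let $m_k$ be the point of least Hilbert norm in $\operatorname{conv}\{w_1,\dots,w_k\}$. For $k<N$ we have $f_{k+1}(w_{k+1}-2m_k)\ge3(1-\varepsilon)$. Therefore

$$\frac{9(1-\varepsilon)^2}{\nu^2}\le\|w_{k+1}-2m_k\|^2=\|w_{k+1}\|^2-4\langle m_k,w_{k+1}-m_k\rangle .$$

Thus $\langle m_k,w_{k+1}-m_k\rangle\le-\delta$. In particular $\delta\le2R^2$, so $t:=\delta/(4R^2)$ lies in $(0,1)$. It follows that

$$\|m_{k+1}\|^2\le\|m_k+t(w_{k+1}-m_k)\|^2\le\|m_k\|^2-2t\delta+4t^2R^2=\|m_k\|^2-\frac{\delta^2}{4R^2}.$$

Consequently $N\le1+4R^4/\delta^2$.

**(ii)** Rescale $C$ so that $\nu=1$, and put $d=1/\mu<2$. In (4.1) write $v=v_J$, and let $z$ be the point of least norm on the segment $[w,-v]$. Since $f\ge r$ on this segment, $\|z\|\ge r$. Each point $y$ of the segment satisfies $\|y-z\|^2\le\|y\|^2-\|z\|^2$. Using $\|w\|\le dr$ and the Cauchy–Schwarz inequality, we obtain

$$\|v+w\|\le r\sqrt{d^2-1}+\sqrt{\|v\|^2-r^2}\le d\|v\|.$$

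So Proposition 4.1(ii) applies with $N=1$ and $q=d/2$. □

Combining Theorem 4.2(i) with Example 3.1 gives the exact threshold.

**Corollary 4.3.** *Let $X$ be an infinite-dimensional Hilbert space and let $d\ge1$. There is a symmetric $C$ with $\nu/\mu\le d$ admitting a disconnected $\tau_C$-B-sun if and only if $d\ge3$.*

## 5 Asymmetry and connectedness in finite dimensions

Without symmetry, neither finite dimension nor compactness ensures connectedness.

**Example 5.1.** Let $X=\{z\in\mathbb R^4:\sum z_i=0\}$, and let $C=\{z\in X:z_i\ge-1\ \forall i\}$. This is a regular tetrahedron, and $p_C(g-x)=\max_i(x_i-g_i)$. We work in the parallel hyperplane $\sum x_i=1$. Let $G$ be the union of the two opposite edges

$$G_1=\{(t,1-t,0,0):0\le t\le1\},\qquad G_2=\{(0,0,t,1-t):0\le t\le1\}.$$

We show that $G$ is a $\tau_C$-B-sun.

Let $x\notin G$, $r=\tau_C(x;G)$ and $c_i=x_i-r$. The best approximations to $x$ are the $g\in G$ with $g_i\ge c_i$ for all $i$, and no $g\in G$ satisfies all four inequalities strictly. By symmetry, suppose that $G_1$ contains a best approximation. Then $c_3,c_4\le0$, $c_1,c_2\le1$ and $c_1+c_2\le1$.

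Testing $(0,0,\frac12,\frac12)$ shows that $\max\{c_1,c_2\}\ge0$; say $c_1\ge0$. Then $y=(c_1,1-c_1,0,0)$ is a best approximation. Moreover, at least one of

$$c_3=0,\qquad c_4=0,\qquad c_1=1,\qquad c_1+c_2=1$$

holds. Otherwise $(c_1+\varepsilon,1-c_1-\varepsilon,0,0)$ would satisfy all four inequalities strictly for small $\varepsilon>0$.

In each of these cases, every $g\in G_1$ has a coordinate with $g_i\le y_i=c_i$. For $g\in G_2$ this holds with $i=1$. Hence

$$p_C\big(g-y-\lambda(x-y)\big)\ge\lambda r,\quad\forall g\in G,\ \lambda>0,$$

and $y$ is solar.

In higher dimensions much less asymmetry is needed.

**Theorem 5.1.** *Let $n\ge3$ and $m=\lfloor(n-1)/2\rfloor$. The Euclidean space $\mathbb R^n$ contains a set $C$ with*

$$s(C)\le1+\frac2m,\qquad \frac\nu\mu\le3,$$

*and two nonempty closed convex sets at positive distance whose union is a $\tau_C$-B-sun.*

*Proof.* Let $v_0,\dots,v_m\in\mathbb R^m$ be unit vectors with $\langle v_k,v_l\rangle=-1/m$ for $k\ne l$, so that $\sum v_k=0$. In $\mathbb R\times\mathbb R^m\times\mathbb R^m\subseteq\mathbb R^n$, put

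$$x^*_{1,k}=(-1,\sqrt2v_k,0),\qquad u_{1,k}=(1,\sqrt2v_k,0),$$

$$x^*_{2,k}=(1,0,\sqrt2v_k),\qquad u_{2,k}=(-1,0,\sqrt2v_k).$$

Let $I_i=\{(i,k):0\le k\le m\}$, $c_{i,k}=1$ and $s=1+2/m$. Then $x^*_{i,k}(u_{j,l})$ equals $1$ if $i\neq j$ or $k=l$, and equals $-s$ otherwise.

Let $C$ be the convex hull of the points $u_{i,k}$, the points $-u_{i,k}/s$, and the ball of radius $1/\sqrt3$ about the origin. All $x^*_{i,k}$ and $u_{i,k}$ have norm $\sqrt3$. Hence $x_{i,k}^*\in C^\circ$, $-C\subseteq sC$ and $\nu/\mu\le3$.

Conditions (a) and (c) of Proposition 3.1 are clear. Condition (b) holds because the averages of the two families $(x^*_{1,k})$ and $(x^*_{2,k})$ add up to zero. □

For odd $n$, the first bound equals $(n+3)/(n-1)$. The next theorem shows that neither bound can then be improved for a union of two closed convex sets.

**Theorem 5.2.** *Let $\dim X=n<\infty$. Suppose that a $\tau_C$-B-sun is the union of two disjoint nonempty closed convex sets $G_1,G_2$. Then $n\ge3$ and*

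$$s(C)\ge\frac{n+3}{n-1}.$$

*If $X$ is Euclidean, then also $\nu/\mu\ge3$.*

*Proof.* Put $d_i=\tau_C(\cdot\,;G_i)$ and $\rho=\max\{d_1,d_2\}$. These functions are convex and Lipschitz, and $\rho>0$.

*Step 1: reduction to the case where $\rho$ attains its minimum.* For each $k\ge2$ there is $x_k$ such that

$$\rho(x)\ge(1-1/k)\rho(x_k)\quad\text{whenever }\|x-x_k\|\le k\rho(x_k).$$

Otherwise, passing repeatedly to a point that violates this inequality would produce a sequence converging to a zero of $\rho$.

The closed convex sets $(G_i-x_k)/\rho(x_k)$ meet $C$. Along a subsequence they converge, in the sense of Kuratowski, to nonempty closed convex sets, and their minimal time functions converge locally uniformly. The solar best approximations to a fixed point stay bounded, and their cluster points are solar best approximations from the union of the limit sets. Replacing $G_1,G_2$ by these limits, we may assume that $\rho\ge\rho(0)=1$.

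Then $d_1(0)=d_2(0)=1$. If, say, $d_2(0)<1$, a short move towards a best approximation from $G_1$ would decrease $\rho$.

Put $U_i=G_i\cap C$ and $D_i=-\partial d_i(0)$, and let $M_i$ be the affine hull of $U_i$. From $d_i(x)\le1+p_C(-x)$ we get $D_i\subseteq C^\circ$. For $u\in U_i$ and $x^*\in D_i$ we have $0=d_i(u)\ge1-x^*(u)$. Hence $x^*=1$ on $M_i$ for every $x^*\in D_i$. Define

$$a_i(w)=1+d_i'(0;w)=\max_{x^*\in D_i}\big(1-x^*(w)\big).$$

Then

$$a_i=0\ \text{ on }M_i,\qquad\max\{a_1,a_2\}\ge1\ \text{ on }X.\tag{5.1}$$

*Step 2: use of solarity.* Consider the compact set

$$T=\{x^*\in D_2:\ x^*(u)=1\text{ for some }u\in U_1\}.$$

We claim that

$$a_1(w)<a_2(w)\ \Longrightarrow\ 1-x^*(w)\ge a_1(w)\ \text{ for some }x^*\in T.\tag{5.2}$$

Indeed, for small $t>0$ we have $d_1(tw)<d_2(tw)$. So a solar best approximation $g_t$ to $tw$ lies in $G_1$. Along a sequence $t\to0$, the vectors $u_t=(g_t-tw)/d_1(tw)$ converge to some $u\in U_1$. By solarity,

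$$d_2(tw-tLu_t)\ge d_1(tw)+tL,\quad\forall L>0.$$

Subtracting $1$, dividing by $t$ and passing to the limit gives $a_2(w-Lu)\ge a_1(w)+L$. Thus some $x_L^*\in D_2$ satisfies

$$1-x_L^*(w)-a_1(w)\ge L\big(1-x_L^*(u)\big)\ge0.$$

A cluster point of $x_L^*$ as $L\to\infty$ proves (5.2).

Now let $w\in M_1$, $w'\in M_2$ and $w_\theta=(1-\theta)w+\theta w'$, where $0\le\theta\le1$. For $x^*\in D_2$ we have $1-x^*(w_\theta)=(1-\theta)(1-x^*(w))$, and a similar identity holds for $D_1$. Therefore

$$a_2(w_\theta)=(1-\theta)a_2(w),\qquad a_1(w_\theta)=\theta a_1(w').$$

By (5.1), these two quantities agree at some $\theta_0\in(0,1)$, and their common value is at least $1$. This means that $1/a_2(w)+1/a_1(w')\le1$. With $\alpha_2=\inf_{M_1}a_2\ge1$ and $\alpha_1=\inf_{M_2}a_1\ge1$, we obtain

$$\frac1{\alpha_1}+\frac1{\alpha_2}\le1.\tag{5.3}$$

Applying (5.2) to $w_\theta$ and letting $\theta\uparrow\theta_0$, we also obtain

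$$a_2(w)=\max_{x^*\in T}\big(1-x^*(w)\big),\quad\forall w\in M_1.\tag{5.4}$$

*Step 3: the two estimates.* Let $L_i$ be the linear subspace parallel to $M_i$, and put $m_i=\dim L_i-\dim(L_1\cap L_2)$. By (5.1), $M_1\cap M_2=\emptyset$. Hence $L_1+L_2\ne X$, and $m_1+m_2\le n-1$.

The functions $1-x^*$, $x^*\in T$, are constant along $L_1\cap L_2$. So their restrictions to $M_1$ lie in a space of affine functions of dimension $m_1+1$. Let $K$ be the convex hull of these restrictions.

By (5.4) and the minimax theorem, $\alpha_2=\max_{\psi\in K}\inf_{M_1}\psi$. An affine function bounded below on $M_1$ is constant. Thus $\alpha_2$ is the largest constant in $K$, and in particular it is a boundary point of $K$. By Carathéodory's theorem in a supporting hyperplane, there are $x_0^*,\dots,x_{m_1}^*\in T$ and weights $\lambda_k\ge0$ with sum $1$ such that

$$\sum_k\lambda_k\big(1-x_k^*(w)\big)=\alpha_2,\quad\forall w\in M_1.\tag{5.5}$$

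Choose $u_k\in U_1$ with $x_k^*(u_k)=1$, and an index $l$ with $\lambda_l\ge1/(m_1+1)$. Since $-x_k^*(u_l)\le s(C)$, taking $w=u_l$ in (5.5) gives

$$\alpha_2\le\big(1+s(C)\big)\frac{m_1}{m_1+1}.$$

The same argument applies with the indices exchanged. Hence $m_1,m_2\ge1$, and so $n\ge3$. By (5.3),

$$s(C)\ge1+\frac1{m_1}+\frac1{m_2}\ge1+\frac4{n-1}=\frac{n+3}{n-1}.$$

Finally, let $X$ be Euclidean. By (5.3) we may assume that $\alpha_2\ge2$. Put $\bar u=\sum\lambda_ku_k$. Then (5.5) gives $\sum\lambda_kx_k^*(\bar u)\le-1$. Using (2.1), we conclude that

$$3\le\sum_k\lambda_kx_k^*(u_k-2\bar u)\le\nu\Big(\sum_k\lambda_k\|u_k-2\bar u\|^2\Big)^{1/2}=\nu\Big(\sum_k\lambda_k\|u_k\|^2\Big)^{1/2}\le\frac\nu\mu .\qquad\square$$

**Remark 5.1.** We do not know whether the bounds of Theorem 5.2 hold for all disconnected $\tau_C$-B-suns. For arbitrary $C$ and arbitrary $\tau_C$-B-suns in a Hilbert space of dimension at least three, our results place the critical distortion between $2$ and $3$. We also do not know whether a separable Banach space can contain a disconnected strict sun.
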